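# A REGULARIZED ROBUST DESIGN CRITERION WITH ADAPTIVE DECISIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The min-max least-squares criterion of Sayed, Nascimento, and Cipparrone is extended to designs in which some unknowns are chosen after linear measurements of the perturbation become available. These unknowns may be arbitrary measurable functions of the measurements, while the bound on the perturbation is a convex function of the remaining unknowns. For one norm-bounded perturbation and nested measurements, the problem still reduces exactly to a scalar minimization, whose cost is convex in the reciprocal of its argument, and an affine rule is optimal. For every measurement pattern that is not nested, affine rules are suboptimal for some data. For $k$ separately bounded perturbations and any pattern, a convex program yields an affine rule whose worst-case cost is within a factor $(2+o(1))\ln k$ of that of the best nonlinear rule. The factor drops to $\pi/2$ when the measurements are entries of the perturbation. Neither factor depends on the dimensions or on the number of decisions, and the constants $2$ and $\pi/2$ are best possible for affine rules.

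**Key words.** Least-squares, regularization, robustness, min-max, adaptive decisions, affine rules.

**AMS subject classifications.** 15A63, 90C22, 90C47, 93B36.

## 1. INTRODUCTION.

A regularized least-squares design selects $x$ so as to minimize $x^TQx+(Ax-b)^TW(Ax-b)$, where $Q>0$ and $W\ge0$. To protect the design against errors in $\{A,b\}$, Sayed, Nascimento, and Cipparrone [1] replaced it by

$$\min_x\max_{\|y\|\le\phi(x)}J(x,y),\qquad J(x,y)\triangleq x^TQx+(Ax-b+Hy)^TW(Ax-b+Hy),\tag{1.1}$$

extending the unweighted problems of [2, 3]. Their main result [1, Thm. 3.1] states that, for convex $\phi$, problem (1.1) is solved by minimizing a unimodal function of one scalar $\lambda\ge\|H^TWH\|$.

In (1.1), all of $x$ is fixed before anything is known about $y$, and $y$ obeys a single norm bound. In estimation and control, however, later decisions can react to measurements, and each disturbance often has its own bound. The designer must then optimize over functions. The usual remedy is to admit only affine functions [4, 5] and to bound their worst-case cost by a semidefinite relaxation. By Nesterov's theorem [6] and its block versions [5], the relaxation loses at most a factor $\pi/2$, and approximating the cost within a smaller constant is NP-hard [7]. This guarantee is relative to the best *affine* design. It does not cover what was lost by excluding nonlinear designs.

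That loss is understood in several other settings. Affine rules are optimal for Gaussian teams [8], for teams whose cost is measured against the energy of an unconstrained disturbance [9], and for certain one-dimensional systems with interval disturbances [10]. For a single estimation step, they are optimal up to logarithmic factors [11]. In two-stage linear programs, they can lose a power of the dimension [12].

In this work we bound the loss for the criterion (1.1), under the assumption that $\phi$ depends only on the unknowns that are fixed in advance. There are three contributions.

First, for one perturbation and nested measurements, the scalar reduction of [1] remains exact against all nonlinear designs (Theorem 3.1). The measurement pattern affects only the left endpoint of the search interval. The problem of [1] is the case without adaptive decisions.

Second, for $k$ perturbations and any pattern, nested or not, the semidefinite design is nearly optimal among *all* designs (Theorem 3.2). When entries of $y$ are measured, the relaxation and the restriction to affine rules together lose at most $\pi/2$, which is the factor previously known for the relaxation alone. For general linear measurements they lose at most $(\sqrt{2\ln k}+7)^2$.

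Third, these statements are sharp (Theorem 3.3). Nestedness is necessary in the first, and no other choice of affine rule improves the constants $\pi/2$ and $2$ in the second.

The first result is close to the theory of minimax control with energy-bounded disturbances [13, 14]. Its recursion is the worst-case certainty equivalence rule of that theory, and its endpoint has the form of Arveson's distance formula [15]. The principal contributions are the second and third results, for which we know of no earlier counterpart with several adaptive decisions. Their proofs appear in the appendices, where the borrowed techniques are identified.

## 2. PROBLEM FORMULATION.

All data are real, and $\|\cdot\|$ denotes the Euclidean norm or the induced matrix norm. Partition

$$x=\mathrm{col}\{x_0,x_1,\ldots,x_M\},\qquad y=\mathrm{col}\{y_1,\ldots,y_k\}\in\mathbb R^m,$$

and partition $A=[A_0\ \cdots\ A_M]$ accordingly. We call the blocks $y_i$ *sources*. Matrices $C_1,\ldots,C_M$ are given, and $C_0=0$. A *design* consists of a vector $x_0$ and Borel functions $f_1,\ldots,f_M$, which determine the other blocks through

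$$x_t=f_t(C_ty),\qquad t=1,\ldots,M.\tag{2.1}$$

Writing $x(y)$ for the resulting vector, we consider

$$J^o\triangleq\inf_{x_0,f_1,\ldots,f_M}\ \ \sup_{\|y_i\|\le\phi(x_0),\ i=1,\ldots,k}J(x(y),y).\tag{2.2}$$

The same infimum taken over affine $f_t$ is denoted by $J^a$.

Throughout, $Q>0$, $W\ge0$, and $\phi$ is finite, nonnegative, and convex. We also assume $WH\ne0$, since otherwise $y$ has no effect. For $M=0$ and $k=1$, problem (2.2) is (1.1).

Let $\mathcal N_t$ be the null space of $C_t$. The measurements are called

- *nested* if, after renumbering the decisions, $\mathcal N_0\supseteq\mathcal N_1\supseteq\cdots\supseteq\mathcal N_M$;
- *direct* if each $C_ty$ is a list of entries of $y$, possibly empty.

It is convenient to write $J(x,y)=\|\bar Ax-\bar b+\bar Hy\|^2$, where

$$\bar A=\begin{bmatrix}Q^{1/2}\\W^{1/2}A\end{bmatrix}=[\bar A_0\ \cdots\ \bar A_M],\qquad \bar b=\begin{bmatrix}0\\W^{1/2}b\end{bmatrix},\qquad \bar H=\begin{bmatrix}0\\W^{1/2}H\end{bmatrix}.$$

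### 2.1. A Special Case: Uncertainties in Factored Form.

Suppose that $[\delta A_0\ \ \delta b]=HS[E_a\ \ E_b]$ with $\|S\|\le1$, and that $A_1,\ldots,A_M$ are known exactly. The vector $y=S(E_ax_0-E_b)$ then ranges over the ball of radius $\phi(x_0)=\|E_ax_0-E_b\|$. In this model, our restriction on $\phi$ is the *fixed recourse* assumption of [4].

### 2.2. An Application: Quadratic Control.

Consider the system

$$\xi_{t+1}=F_t\xi_t+G_tx_t+D_ty,\qquad z_t=E_t\xi_t+N_ty,$$

where $\xi_0$ is known and $y$ collects all disturbance and noise samples. The control $x_t$ may depend on $z_1,\ldots,z_t$. A quadratic cost with positive-definite control weights and nonnegative-definite state weights has the form $J(x,y)$.

Subtracting from $z_1,\ldots,z_t$ the known effect of $\xi_0$ and of the past controls leaves a linear function $C_ty$ (the purified outputs of [5]). Causal controllers therefore correspond to designs (2.1) with nested measurements. A bound on the total energy of $y$ gives $k=1$, while a bound on each sample gives one source per sample. If the controller is instead given the past disturbance samples, the measurements are direct.

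## 3. SOLUTION OF THE OPTIMIZATION PROBLEM.

In Secs. 3.1–3.4 we take $k=1$ and nested measurements. The general case is treated in Sec. 3.5.

### 3.1. The Scalar Cost Function.

Let $A_{>t}=[A_{t+1}\ \cdots\ A_M]$, let $Q_{>t}$ be the corresponding principal submatrix of $Q$, and define

$$J_t(x_0,\ldots,x_t,y)\triangleq\min_{x_{t+1},\ldots,x_M}J(x,y),\qquad J_M=J.$$

This function is quadratic. Its second-order term in $y$ is $y^TH^TW_tHy$, where

$$W_t\triangleq W-WA_{>t}\big(Q_{>t}+A_{>t}^TWA_{>t}\big)^{-1}A_{>t}^TW,\qquad W_M=W.\tag{3.1}$$

With $P_t$ denoting the orthogonal projector onto $\mathcal N_t$, set

$$\lambda_*\triangleq\max_{0\le t\le M}\|P_tH^TW_tHP_t\|.\tag{3.2}$$

Since $Q>0$, no nonzero vector $\bar Hy$ lies in the range of $\bar A$. Hence $H^TW_0H\ne0$ and $\lambda_*>0$.

For $\lambda\ge\lambda_*$, introduce

$$L(x_0,\lambda)\triangleq\lambda\phi^2(x_0)+\sup_{y\in\mathbb R^m}\big[J_0(x_0,y)-\lambda\|y\|^2\big].\tag{3.3}$$

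We also admit $\lambda=\infty$, where $L$ equals $J_0(x_0,0)$ if $\phi(x_0)=0$ and $+\infty$ otherwise.

Let $\mu=1/\lambda$, and let $\mathcal U$ be the orthogonal complement of the range of $[\bar A_1\ \cdots\ \bar A_M]$. We have

$$J_0(x_0,y)=\max_{u\in\mathcal U}\big[2u^T(\bar A_0x_0-\bar b+\bar Hy)-\|u\|^2\big].$$

Maximizing first over $y$ in (3.3) therefore gives

$$L=\sup_{u\in\mathcal U,\ s\ge0}\Big[2u^T(\bar A_0x_0-\bar b)-\|u\|^2+2s\phi(x_0)+\mu\big(\|\bar H^Tu\|^2-s^2\big)\Big],\tag{3.4}$$

and this formula also holds at $\mu=0$. Thus $L$ is lower semicontinuous and jointly convex in $(x_0,\mu)$.

For small $\epsilon>0$, the cost $J-\epsilon\|x_0\|^2$ is of the same type as $J$ and has the same matrices $W_t$. Consequently $L-\epsilon\|x_0\|^2$ is also jointly convex and nonnegative. Since $\mu$ ranges over the compact interval $[0,1/\lambda_*]$, the joint minimum of $L$ is attained, and all joint minimizers have the same $x_0$.

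### 3.2. The Maximization Problem.

Fix $x_0$ and let $\rho=\phi(x_0)$. We show that every design with this $x_0$ has worst-case cost at least $\min_\lambda L(x_0,\lambda)$. If $\rho=0$, the cost is at least $J_0(x_0,0)=L(x_0,\infty)$, so assume $\rho>0$.

By (3.3), the function $c(\lambda)=L(x_0,\lambda)$ is convex and lower semicontinuous, and $c(\lambda)\ge\lambda\rho^2$. It therefore has a finite minimizer $\bar\lambda\ge\lambda_*$. For $\lambda>\lambda_*$, the supremum in (3.3) is attained at a unique $y(\lambda)$, and

$$c'(\lambda)=\rho^2-\|y(\lambda)\|^2.$$

Hence $\|y(\lambda)\|\le\rho$ for $\lambda>\bar\lambda$. Let $y^o$ be a limit point of $y(\lambda)$ as $\lambda\downarrow\bar\lambda$. Then $y^o$ attains the supremum at $\bar\lambda$, so that

$$c(\bar\lambda)=J_0(x_0,y^o)+\bar\lambda\big(\rho^2-\|y^o\|^2\big),\qquad\|y^o\|\le\rho.\tag{3.5}$$

If $\|y^o\|=\rho$, the perturbation $y^o$ forces a cost of at least $c(\bar\lambda)$.

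Otherwise $\bar\lambda=\lambda_*$, because $c'$ vanishes at an interior minimizer. Choose $t$ and a unit vector $v\in\mathcal N_t$ with $v^TH^TW_tHv=\lambda_*$. The equation $\|y^o+\alpha v\|=\rho$ has one positive and one negative root. Let $\alpha$ be the zero-mean random variable supported on these roots, so that $E\alpha^2=\rho^2-\|y^o\|^2$.

By nestedness, both perturbations $y=y^o+\alpha v$ lead to the same $x_0,\ldots,x_t$. Therefore

$$E\,J(x(y),y)\ \ge\ E\,J_t(x_0,\ldots,x_t,y^o+\alpha v)=J_t(x_0,\ldots,x_t,y^o)+\lambda_*E\alpha^2\ \ge\ c(\bar\lambda),$$

where the last step uses $J_t\ge J_0$ and (3.5). One of the two perturbations thus forces the claimed cost.

### 3.3. The Minimization Problem.

Conversely, fix $x_0$ and a finite $\lambda\ge\lambda_*$ with $L(x_0,\lambda)<\infty$. Once $x_0,\ldots,x_t$ have been chosen, write

$$\psi_t(y')=J_t(x_0,\ldots,x_t,y')-\lambda\|y'\|^2,\qquad v_t=\sup_{y'\in y+\mathcal N_t}\psi_t(y').$$

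The set $y+\mathcal N_t$ consists of the vectors that agree with the measurement $C_ty$. For $t=1,\ldots,M$, use the rule

$$\begin{aligned}y^{(t)}&=\text{the least-norm maximizer of }\psi_{t-1}\text{ over }y+\mathcal N_t,\\ x_t&=\arg\min_{x_t}J_t(x_0,\ldots,x_t,y^{(t)}).\end{aligned}\tag{3.6}$$

We verify by induction that the rule is well defined and that $v_t\le v_{t-1}$, starting from $v_0<\infty$. The quadratic $\psi_{t-1}$ is bounded above by $v_{t-1}$ on $y+\mathcal N_t$, so $y^{(t)}$ exists. Next, $\psi_t\ge\psi_{t-1}$ everywhere, with equality at $y^{(t)}$. The two functions therefore have the same gradient there, and $y^{(t)}$ is a stationary point of $\psi_t$ on $y+\mathcal N_t$. By (3.2), $\psi_t$ is concave on that set. Hence

$$v_t=\psi_t(y^{(t)})=\psi_{t-1}(y^{(t)})\le v_{t-1}.$$

For $\|y\|\le\phi(x_0)$, it follows that

$$J(x(y),y)\le v_M+\lambda\|y\|^2\le v_0+\lambda\phi^2(x_0)=L(x_0,\lambda).\tag{3.7}$$

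Each step of (3.6) applies a fixed inverse or pseudo-inverse to an affine function of $C_ty$ and of the earlier decisions. By nestedness, $x_t$ is an affine function of $C_ty$.

If $\lambda=\infty$ and $L(x_0,\infty)<\infty$, only $y=0$ is admissible. Taking $y^{(t)}=0$ in (3.6) then gives the cost $L(x_0,\infty)$.

### 3.4. Statement of Solution for One Source.

**THEOREM 3.1 (One Source).** *Consider problem (2.2) under the assumptions of Sec. 2, with $k=1$ and nested measurements. An optimal design is obtained as follows.*

1. *Compute $\lambda_*$ from (3.1)–(3.2).*
2. *Let $G(\lambda)=\min_{x_0}L(x_0,\lambda)$. Whenever this value is finite, the minimizer $x_0^o(\lambda)$ is unique.*
3. *Let $\lambda^o$ minimize $G$ over $[\lambda_*,\infty]$. The minimum is attained. Moreover, $G$ is a convex function of $1/\lambda$, so every local minimum is global.*
4. *Take $\hat x_0=x_0^o(\lambda^o)$, and generate $x_1,\ldots,x_M$ by the affine rule (3.6) with $\lambda=\lambda^o$.*

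*Then $J^o=J^a=G(\lambda^o)$. Every optimal design has $x_0=\hat x_0$, and $\lambda^o$ is unique if $\phi(\hat x_0)>0$.*

*Proof.* By Secs. 3.2 and 3.3, the least worst-case cost for a given $x_0$ is $\min_\lambda L(x_0,\lambda)$, and (3.6) achieves it. Existence, convexity, and uniqueness in $x_0$ follow from Sec. 3.1. If $\phi(\hat x_0)>0$, the term $\phi^2(\hat x_0)/\mu$ makes $L(\hat x_0,\cdot)$ strictly convex in $\mu$. $\square$

To see the regularized form of the solution, suppose $Q=\mathrm{diag}\{Q_0,Q_{>0}\}$. For finite $\lambda>\|H^TW_0H\|$,

$$L(x_0,\lambda)=x_0^TQ_0x_0+(A_0x_0-b)^TW_0(\lambda)(A_0x_0-b)+\lambda\phi^2(x_0),$$

$$W_0(\lambda)=W_0+W_0H(\lambda I-H^TW_0H)^{-1}H^TW_0.$$

This is the cost used in [1], with $W_0$ in place of $W$. For the model of Sec. 2.1 we obtain

$$x_0^o(\lambda)=\big[Q_0+\lambda E_a^TE_a+A_0^TW_0(\lambda)A_0\big]^{-1}\big[A_0^TW_0(\lambda)b+\lambda E_a^TE_b\big].$$

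At $\lambda=\|H^TW_0H\|$, one should use (3.3), since the pseudo-inverse expression in [1] is valid only where that supremum is finite. For example, take $M=0$, $A=H=Q=W=1$, $b=3$, and $\phi\equiv1$. The optimal cost is $8$, while the pseudo-inverse expression gives $11/2$ at $\lambda=1$.

### 3.5. Several Sources and Arbitrary Measurements.

Now let $k$ and the $C_t$ be arbitrary. Let $\mathcal K$ be the linear space of matrices $\mathrm{col}\{0,Z_1C_1,\ldots,Z_MC_M\}$. Assigning one multiplier to each source, as in [4, 5], leads to

$$J^c\triangleq\min_{\bar x,\ Z\in\mathcal K,\ s\ge\phi(\bar x_0),\ \tau}\ \sum_{i=0}^k\tau_i\quad\text{subject to}\quad\begin{bmatrix}D(\tau)&F^T\\F&I\end{bmatrix}\ge0,\tag{3.8}$$

where

$$F=\big[\,\bar A\bar x-\bar b\quad s\bar H+\bar AZ\,\big],\qquad D(\tau)=\mathrm{diag}\{\tau_0,\tau_1I,\ldots,\tau_kI\}.$$

Problem (3.8) is convex, and it is a semidefinite program when $\phi$ is constant or as in Sec. 2.1. Its minimum is attained. Indeed, a bound on the objective bounds $\tau$ and $F$. Since $Q>0$, it then bounds $\bar x$ and $Z$, and since $\bar H\ne0$, it bounds $s$.

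**THEOREM 3.2 (Several Sources).** *Consider problem (2.2) under the assumptions of Sec. 2. Let $\{\bar x,Z,s,\tau\}$ solve (3.8), and use the affine design $x(y)=\bar x+Zy/s$, or $x(y)=\bar x$ if $s=0$. Its worst-case cost is at most $J^c$, so that $J^o\le J^a\le J^c$. Moreover:*

1. *If the measurements are direct, then $J^c\le\dfrac\pi2\,J^o$.*
2. *For arbitrary $C_1,\ldots,C_M$, it holds that $J^c\le\big(\sqrt{2\ln k}+7\big)^2J^o$.*

*Proof.* For admissible $y$, put $w=y/s$, with $w=0$ if $s=0$. Then $\|w_i\|\le1$, and the constraint $F^TF\le D(\tau)$ gives

$$J(x(y),y)=\|F\,\mathrm{col}\{1,w\}\|^2\le\sum_i\tau_i.$$

The two comparisons with $J^o$ are proved in Appendix A. $\square$

In the setting of Sec. 2.2, with each disturbance sample bounded separately and past samples available, affine feedback is thus within $\pi/2$ of the best nonlinear controller. This holds for every horizon and state dimension.

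### 3.6. Sharpness.

The next statement concerns $J^a$ rather than $J^c$. It therefore applies to every method of selecting an affine rule.

**THEOREM 3.3 (Sharpness).** *The following hold with $\phi\equiv1$ and scalar decisions $x_t$.*

1. *Let $k=1$, and fix any $C_1,\ldots,C_M$ that are not nested. There exist data for which $J^a>J^o$.*
2. *For every $\epsilon>0$, there is a problem with scalar sources and nested, direct measurements for which $J^a>(\pi/2-\epsilon)J^o$.*
3. *For every $\epsilon>0$ and all sufficiently large $k$, there is a problem with $k$ scalar sources and general linear measurements for which $J^a>(2-\epsilon)(\ln k)J^o$.*

*Proof.* See Appendices B, C, and D, respectively. $\square$

## 4. CONCLUDING REMARKS.

For a single source and nested measurements, the scalar solution of [1] extends to any number of adaptive decisions. Nested patterns are exactly those for which affine rules are always optimal. With several sources, the supremum of $J^a/J^o$ equals $\pi/2$ for direct measurements and $(2+o(1))\ln k$ for general ones, and the single convex program (3.8) meets both guarantees.

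Two questions are not settled here. We have not treated bounds $\phi$ that depend on the adaptive decisions. Also, the example of Appendix D is not nested, so the best factor for nested indirect measurements may be smaller than $2\ln k$.

## Appendix A. Comparison with nonlinear designs.

Fix any design with finite worst-case cost $V$, and put $\rho=\phi(x_0)$ and $r=\bar A_0x_0-\bar b$. On the set $\mathcal B=\{w:\|w_i\|\le1\text{ for all }i\}$, the residual

$$R(w)=r+\sum_{t=1}^M\bar A_tf_t(\rho C_tw)+\rho\bar Hw$$

satisfies $\|R(w)\|^2\le V$. Since $Q>0$, the functions $f_t(\rho C_tw)$ are bounded on $\mathcal B$.

Let $\mathcal F$ be the affine space of matrices

$$F=\Big[\,r+\sum_{t\ge1}\bar A_t\bar x_t\quad\ \rho\bar H+\sum_{t\ge1}\bar A_tZ_tC_t\,\Big].$$

These are the matrices allowed in (3.8) when $\bar x_0=x_0$ and $s=\rho$. Let $\mathcal Y$ be the compact convex set of matrices $Y\ge0$ of order $m+1$ whose $k+1$ diagonal blocks, partitioned as in $D(\tau)$, all have unit trace. Semidefinite duality, which applies because both problems are strictly feasible, gives

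$$\min\Big\{\sum_i\tau_i:\ F^TF\le D(\tau)\Big\}=\max_{Y\in\mathcal Y}\mathrm{tr}(FYF^T).$$

The trace is convex in $F$ and linear in $Y$. By the minimax theorem,

$$J^c\le\max_{Y\in\mathcal Y}\ \inf_{F\in\mathcal F}\mathrm{tr}(FYF^T).\tag{A.1}$$

For each $Y$, we now extract a suitable $F$ from the nonlinear design. Taking the infimum over designs then proves Theorem 3.2.

### A.1. Direct measurements.

The argument combines the sign rounding of [6] with the Gaussian projection property that underlies [8]. Put $\kappa=\sqrt{2/\pi}$.

Let $\mathrm{col}\{g_0,g\}$ be a zero-mean Gaussian vector with covariance $Y$. Let $\sigma_j^2$ be the variance of the entry $g(j)$, and define

$$\varsigma=\mathrm{sgn}\,g_0,\qquad w(j)=\varsigma\,\sigma_j\,\mathrm{sgn}\,g(j).$$

The trace conditions give $w\in\mathcal B$, so $E\|\varsigma R(w)\|^2\le V$.

Let $\mathcal P$ be the orthogonal projection in $L^2$ onto the span of $g_0$ and the entries of $g$. If $h$ is a bounded function of some of these variables, then $\mathcal Ph$ is a linear combination of those same variables. Indeed, any element of the span that is orthogonal to them is independent of them, and hence orthogonal to $h$. In particular,

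$$\mathcal P\varsigma=\kappa g_0,\qquad\mathcal P(\varsigma w)=\kappa g.$$

Because the measurements are direct, $\varsigma f_t(\rho C_tw)$ is a function of $g_0$ and $C_tg$. Its projection can therefore be written as $\kappa(\bar x_tg_0+Z_tC_tg)$. Thus

$$\mathcal P(\varsigma R(w))=\kappa F\,\mathrm{col}\{g_0,g\}\quad\text{for some }F\in\mathcal F.$$

Projection does not increase the norm, so $\kappa^2\,\mathrm{tr}(FYF^T)\le V$. By (A.1), $J^c\le(\pi/2)V$. $\square$

### A.2. Arbitrary measurements.

Here we average the weak derivative of the design against a truncated Gaussian density. The resulting estimate is the Cauchy–Schwarz step in the van Trees inequality [16].

Let $S$ be the symmetric square root of the trailing $m\times m$ block of $Y$. Let $S_i$ consist of the rows of $S$ that belong to source $i$, so that its Frobenius norm is $\|S_i\|_F=1$. Put

$$\ell=\sqrt{2\ln k},\quad\sigma=\ell+5,\quad\nu(z)=\max_i\|S_iz\|,\quad\chi(z)=\min\{1,(\sigma-\nu(z))_+\}.$$

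Both $\nu$ and $\chi$ are 1-Lipschitz. For a standard Gaussian vector $g$, Gaussian concentration gives $\Pr(\|S_ig\|>1+t)\le e^{-t^2/2}$. Hence

$$\epsilon\triangleq\Pr\big(\nu(g)>\sigma-1\big)\le ke^{-(\ell+3)^2/2}=e^{-3\ell-9/2}.\tag{A.2}$$

Let $z$ have the density $p$ proportional to $\chi^2(z)e^{-\|z\|^2/2}$, and set

$$w=Sz/\sigma,\qquad\zeta=-\nabla p(z)/p(z)=z-2\nabla\chi(z)/\chi(z).$$

Then $w\in\mathcal B$, and $Ew=0$ because $p$ is even. We have $E\chi^2(g)\ge1-\epsilon$, and $\nabla\chi$ vanishes almost everywhere on $\{\nu\le\sigma-1\}$. For every unit vector $e$, the triangle inequality therefore yields

$$\big(E(e^T\zeta)^2\big)^{1/2}\le\theta\triangleq\frac{1+2\sqrt\epsilon}{\sqrt{1-\epsilon}}.\tag{A.3}$$

Integration by parts gives $E\zeta=0$ and $Ez\zeta^T=I$. If $C_tSe=0$, then $f_t(\rho C_tSz/\sigma)$ is constant on lines parallel to $e$, and $e^T\nabla p$ integrates to zero on these lines. The matrix $E[f_t\zeta^T]$ thus vanishes on the null space of $C_tS$, and so it equals $Z_tC_tS/\sigma$ for some $Z_t$.

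With $\bar x_t=Ef_t$, we obtain $F=[F_0\ \ F_1]\in\mathcal F$ such that

$$F_0=ER(w),\qquad F_1S=\sigma E\big[(R(w)-F_0)\zeta^T\big].$$

Applying Cauchy–Schwarz and (A.3) to each row gives $\|F_1S\|_F^2\le\sigma^2\theta^2(V-\|F_0\|^2)$. Consequently,

$$\mathrm{tr}(FYF^T)\le\big(\|F_0\|+\|F_1S\|_F\big)^2\le(1+\sigma^2\theta^2)V.$$

By (A.2), $\sqrt\epsilon\le0.11e^{-3\ell/2}$, so $\theta\le1+3\sqrt\epsilon$. Since $(\ell+5)e^{-3\ell/2}\le5$, we get $\sigma\theta\le\ell+6.65$. Hence $1+\sigma^2\theta^2\le(\ell+7)^2$, and (A.1) completes the proof. $\square$

## Appendix B. Measurements that are not nested.

Suppose neither of $\mathcal N_1,\mathcal N_2$ contains the other. Then there is a plane $\mathcal E$, spanned by unit vectors $v_1\in\mathcal N_1$ and $v_2\in\mathcal N_2$, that contains unit vectors $c_i\perp\mathcal N_i$ for $i=1,2$. To see this, recall that two orthogonal projectors split into common invariant blocks of dimension at most two. If the projectors do not commute, take an irreducible two-dimensional block. If they commute, take $v_1\in\mathcal N_1\cap\mathcal N_2^\perp$ and $v_2\in\mathcal N_2\cap\mathcal N_1^\perp$.

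Decision $i$ can always compute $c_i^Ty$, and for $y\in\mathcal E$ it learns nothing else. Identify $\mathcal E$ with $\mathbb R^2$. On the unit circle, decision $i$ cannot distinguish $y$ from its reflection $\sigma_iy$, where $\sigma_i=I-2v_iv_i^T$.

**Two affine functions.** The reflections are distinct, so there is a short closed arc $\Gamma$ such that $\Gamma,\sigma_1\Gamma,\sigma_2\Gamma$ are pairwise disjoint. Choose two interior points of $\Gamma$. Let $l$ be an affine function that vanishes at both and is positive on the subarc between them.

Let $\nu$ put mass $(1-\eta)/2$ at each of the two points and spread mass $\eta>0$ uniformly on the circle. Let $l_i$ be $l$ minus its $L^2(\nu)$ projection onto $\mathrm{span}\{1,c_i^Ty\}$. The two points have different values of $c_i^Ty$, so $l_i\to l$ as $\eta\to0$. Fix $\eta$ so small that $l_1$ and $l_2$ are negative on the circle outside $\Gamma$.

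The functions $l_1,l_2$ have no common zero on the circle. Both vanish at the mean of $\nu$, which is inside the disc, so a second common zero would make them proportional. Then $l_1$ would be orthogonal to all affine functions, which forces $l_1=0$, a contradiction.

**The data.** Write $l_i(y)=a_i^T\mathrm{col}\{1,y\}$ with $a_i\in\mathbb R^3$. Take $Q=I$, $W=I$, and

$$Ax-b+Hy=\mathrm{col}\{1,y_{\mathcal E}\}+a_1x_1+a_2x_2,$$

where $y_{\mathcal E}$ is the projection of $y$ onto $\mathcal E$. For an affine design and $y$ distributed according to $\nu$, we have $E[l_i(y)x_i]=0$. Hence $EJ\ge2$, and $J^a\ge2$.

**A better design.** For $|s|\le1$, let $\tilde l_i(s)$ be the maximum of $l_i$ on the chord $\{c_i^Ty=s\}$ of the disc. For $0<\epsilon<1$, define the continuous functions

$$p_i=\min\{\epsilon\tilde l_i,\tilde l_i\},\qquad h(y)=l_1(y)p_1(c_1^Ty)+l_2(y)p_2(c_2^Ty).$$

If $y$ is on the circle and outside $\sigma_i\Gamma$, then $l_i(\sigma_iy)<0$, so $p_i(c_i^Ty)$ has the same sign as $l_i(y)$. Thus $h>0$ on the circle outside $\sigma_1\Gamma\cup\sigma_2\Gamma$.

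On $\sigma_1\Gamma$, the second term of $h$ has a positive lower bound independent of $\epsilon$, and the first term is at least $-\epsilon\max l_1^2$. The same holds on $\sigma_2\Gamma$ with the indices exchanged. For small $\epsilon$, therefore, $h$ is positive on the whole circle, and hence bounded away from zero near it.

Take $x_i=-\delta p_i(c_i^Ty)$ for $i=1,2$, and set the other decisions to zero. Uniformly in $\|y\|\le1$,

$$J=1+\|y_{\mathcal E}\|^2-2\delta h(y_{\mathcal E})+O(\delta^2).$$

For small $\delta>0$ the maximum is below $2$. Thus $J^o<2\le J^a$. $\square$

## Appendix C. Sharpness of the factor $\pi/2$.

We construct a problem in which the opponent can defeat affine rules with a sequence that is merely uncorrelated. Against nonlinear rules it needs a martingale, and this costs it a factor $\kappa=\sqrt{2/\pi}$.

Write $\|z\|_\pm=E|\varepsilon^Tz|$, where $\varepsilon$ is a uniformly random sign vector. This norm is also the basic tool in [7, Sec. 4]. It satisfies $\|z\|_\pm\le\|z\|$. We need two standard estimates, whose proofs we include.

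**LEMMA C.1.** *Every vector $z$ satisfies $\|z\|_\pm\le\kappa\|z\|+\|z\|_4$. Bounded vector martingale differences $d_j$ satisfy $E\|\sum_jd_j\|_4^2\le3\sum_jE\|d_j\|_4^2$.*

*Proof.* Normalize $\|z\|_4=1$. Both $\cos u$ and $e^{-u^2/2}$ lie between $1-u^2/2$ and $1-u^2/2+u^4/8$. The characteristic functions of $\varepsilon^Tz$ and of a centered Gaussian with the same variance therefore differ at $s$ by at most $\min\{s^4/8,2\}$. Since

$$E|X|=\frac2\pi\int_0^\infty(1-E\cos sX)\,s^{-2}ds,$$

their first absolute moments differ by at most $\frac2\pi(\frac13+1)<1$.

For the second claim, the function $z\mapsto\|z\|_4^2$ is continuously differentiable. Away from the origin, its second derivative in a direction $d$ is at most $6\sum_iz_i^2d_i^2/\|z\|_4^2\le6\|d\|_4^2$. Apply Taylor's formula to each increment and take expectations. $\square$

### C.1. The data.

Let $B\ge2$ be a power of two, let $q\ge1$, and put $M=B^q$. Let $U$ be a $B\times B$ orthogonal matrix with entries $\pm B^{-1/2}$, and let $U_l$ be its $l$-th Kronecker power.

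For $0\le l\le q$, divide $\{1,\ldots,M\}$ into $n_l=M/B^l$ consecutive intervals of length $B^l$, said to be of level $l$. Denote by $e(I)$ the last index of an interval $I$, and by $u_I$ the corresponding subvector of $u\in\mathbb R^M$.

Introduce one scalar source $y_{I,\varepsilon}\in[-1,1]$ for each interval $I$ of level $l\ge1$ and each $\varepsilon\in\{\pm1\}^{B^l}$. Its column $h_{I,\varepsilon}$ in $H$ is defined by

$$h_{I,\varepsilon}^Tu=\frac{2^{-B^l}}{q\sqrt{n_l}}\ \varepsilon^TU_lu_I.$$

Take $A=[0\ \ I_M]$, $b=0$, $W=I$, and $Q=\delta I$. The decision $x_t$ measures the sources with $e(I)<t$. These measurements are nested and direct.

### C.2. Affine designs.

Let $\xi^T$ be a uniformly random row of $U_q$, multiplied by an independent random sign. Then $\|\xi\|=1$, and the entries of $\xi$ have zero mean and are uncorrelated.

For $I$ of level $l$, the Kronecker structure shows that $U_l\xi_I$ is $\pm n_l^{-1/2}$ times a coordinate vector. Hence

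$$y_{I,\varepsilon}=\sqrt{n_l}\ \varepsilon^TU_l\xi_I\in\{\pm1\}$$

is an admissible perturbation, and it gives $\xi^THy=1$.

Under an affine design, $x_t$ is an affine function of $\xi_1,\ldots,\xi_{t-1}$, so $E\xi_tx_t=0$. Therefore $E\,\xi^T(Ax+Hy)=1$, which implies $J^a\ge1$.

### C.3. Nonlinear designs.

First restrict $y$ to the vertices of the cube, and let $v$ be the minimum of $\max_y\|Ax(y)+Hy\|$ over all designs. This is the distance from the function $Hy$ to a subspace of a finite-dimensional normed space.

Let $\mathcal G_t$ be the $\sigma$-field generated by the sources with $e(I)\le t$. By duality, there exist a probability distribution on the vertices and a random vector $u=u(y)$ such that

$$\|u\|\le1,\qquad E[u_t\mid\mathcal G_{t-1}]=0\ \text{ for all }t,\qquad v=E\,u^THy.\tag{C.1}$$

Define $u^{(l)}$ by $u^{(l)}_I=E[u_I\mid\mathcal G_{e(I)}]$ for the intervals of level $l$. Each entry of $u^{(l)}$ is a martingale in $l$, so

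$$E\|u^{(l)}\|^2\le1,\qquad\sum_{l=1}^qE\|u^{(l)}-u^{(l-1)}\|^2\le1.\tag{C.2}$$

Since $y_{I,\varepsilon}$ is $\mathcal G_{e(I)}$-measurable,

$$v\le\frac1q\sum_{l=1}^q\frac1{\sqrt{n_l}}\sum_IE\|U_lu_I^{(l)}\|_\pm\le\frac1{\sqrt q}+\frac1q\sum_{l=1}^q\frac1{\sqrt{n_l}}\sum_IE\|U_lu_I^{(l-1)}\|_\pm.\tag{C.3}$$

The inner sums run over intervals of level $l$. The second step uses the triangle inequality, Cauchy–Schwarz, and (C.2).

Let $I_1,\ldots,I_B$ be the consecutive subintervals of $I$ of level $l-1$, and let $U(j)$ be column $j$ of $U$. Then

$$U_lu_I^{(l-1)}=\sum_{j=1}^Bd_j,\qquad d_j=U(j)\otimes\big(U_{l-1}u_{I_j}^{(l-1)}\big).$$

The vector $d_j$ is $\mathcal G_{e(I_j)}$-measurable. By (C.1), it has zero mean given $\mathcal G_{e(I_j)-B^{l-1}}$. The $d_j$ are thus martingale differences. Since $\|U(j)\|_4^2=B^{-1/2}$, they satisfy $\|d_j\|_4^2\le B^{-1/2}\|u_{I_j}^{(l-1)}\|^2$. Lemma C.1 now gives

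$$E\|U_lu_I^{(l-1)}\|_\pm\le\big(\kappa+\sqrt3B^{-1/4}\big)\big(E\|u_I^{(l-1)}\|^2\big)^{1/2}.$$

Substituting into (C.3) and applying Cauchy–Schwarz once more, we find

$$v\le\kappa+\sqrt3B^{-1/4}+q^{-1/2}.$$

Extend an optimal vertex design to the whole cube by averaging it over independent signs whose means are the entries of $y$. Each $x_t$ still depends only on the entries that it measures, and convexity preserves the bound $v$.

The extended design is bounded and does not depend on $\delta$, so $J^o\le v^2+O(\delta)$. Choosing $B$ and $q$ large, and then $\delta$ small, makes this bound arbitrarily close to $2/\pi$, while $J^a\ge1$. $\square$

## Appendix D. Sharpness of the factor $2\ln k$.

Let $V$ be a $k\times d$ matrix with entries $\pm1$ and rank $d\ge2$. Let $\omega_d$ be the volume of the unit ball of $\mathbb R^d$, and define

$$K=\{z\in\mathbb R^d:\|Vz\|_\infty\le1\},\qquad\varrho(V)=(\mathrm{vol}\,K/\omega_d)^{1/d}.$$

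We first bound the optimal cost of a suitable problem in terms of $\varrho(V)$, and then choose $V$.

**LEMMA D.1.** *For every $\gamma>0$, there is a problem with $k$ scalar sources and $\phi\equiv1$ for which $J^a\ge1$ and $J^o\le(1+\gamma)\varrho^2(V)$.*

*Proof.* Take $H=(V^TV)^{-1}V^T$, $b=0$, $W=I$, $A_0=0$, and $Q=\delta I$. For nonzero $a\in\mathbb R^d$, let $C_a$ be the orthogonal projector of $\mathbb R^k$ whose null space is spanned by $Va$. We shall use finitely many scalar decisions with $A_t=a_t$ and $C_t=C_{a_t}$.

Whatever the $a_t$ are, an affine design has $Ax+Hy=c+Xy$ with $X=H+\sum_ta_tZ_tC_{a_t}$. Since $C_{a_t}Va_t=0$, we have $\mathrm{tr}(XV)=d$. Some column $y$ of $V$ therefore satisfies $\|Xy\|\ge1$. Both $y$ and $-y$ are admissible, so $J^a\ge1$.

Now let $\mathcal S$ be the linear span of all maps $y\mapsto af(C_ay)$ with $f$ continuous. Let $\Delta$ be the distance from $Hy$ to $\mathcal S$ in the uniform norm on $[-1,1]^k$. It suffices to show $\Delta\le\varrho(V)$. A nearly best approximant then supplies the $a_t$ and a bounded design, after which $\delta$ is taken small.

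By the Hahn–Banach and Riesz theorems, there is an $\mathbb R^d$-valued measure on the cube, of total variation at most one, that annihilates $\mathcal S$ and has pairing $\Delta$ with $Hy$. Convolve it with a smooth probability density supported in $[-\eta,\eta]^k$. The family $\mathcal S$ is translation invariant and contains the constants. We therefore obtain a smooth field $\psi$, supported in $[-1-\eta,1+\eta]^k$, that annihilates $\mathcal S$ and satisfies

$$\int\|\psi\|\,dy\le1,\qquad\int(Hy)^T\psi(y)\,dy=\Delta.\tag{D.1}$$

Testing against sines and cosines shows that the Fourier transform obeys $a^T\hat\psi(\xi)=0$ whenever $\xi^TVa=0$. Thus

$$(V^T\xi)_i\hat\psi_j(\xi)=(V^T\xi)_j\hat\psi_i(\xi)\quad\text{for all }i,j.$$

For each $y'$ orthogonal to the range of $V$, the field $z\mapsto\psi(y'+Vz)$ consequently has a symmetric Jacobian. It is the gradient of a smooth function $p$.

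This gradient vanishes outside the compact convex set $K'=\{z:\|y'+Vz\|_\infty\le1+\eta\}$. The complement of $K'$ is connected, so we may take $p=0$ there. Since $\frac12(K'-K')\subseteq(1+\eta)K$, the Brunn–Minkowski inequality gives $\mathrm{vol}\,K'\le(1+\eta)^d\,\mathrm{vol}\,K$.

The sharp Sobolev inequality [17] states that smooth compactly supported functions satisfy

$$d\,\omega_d^{1/d}\|p\|_{L^{d/(d-1)}}\le\int\|\nabla p\|\,dz.$$

Together with Hölder's inequality, it yields

$$\int z^T\nabla p\,dz=-d\int p\,dz\le(1+\eta)\varrho(V)\int\|\nabla p\|\,dz.$$

Now $H(y'+Vz)=z$. Integrating over $y'$ and using (D.1) gives $\Delta\le(1+\eta)\varrho(V)$. Let $\eta\to0$. $\square$

**LEMMA D.2.** *For every $\gamma>0$ and all sufficiently large $k$, one can choose $d$ and $V$ so that $\varrho(V)\le(1+\gamma)\rho$, where $\rho^2=(1+2\gamma)/(2\ln k)$.*

*Proof.* We use Kolmogorov's converse exponential inequality [18, Lemma 8.1] in the following form. For each $\gamma>0$ there is a $c>0$ such that, if $0<\|z\|\le c$ and $\|z\|_\infty\le c\|z\|^2$, then a uniformly random sign vector $\varepsilon$ satisfies

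$$\Pr(\varepsilon^Tz>1)\ge\exp\Big(-\frac{1+\gamma}{2\|z\|^2}\Big).\tag{D.2}$$

Let $d$ be a power of two with $(\ln k)^5\le d<2(\ln k)^5$. Let the first $d$ rows of $V$ form a Hadamard matrix, so that $V$ has rank $d$ and $K$ lies in the unit ball. Draw the other rows independently and uniformly from $\{\pm1\}^d$.

For $z$ in the unit ball, obtain $z'$ by setting to zero the entries that exceed $(\ln k)^{-2}$ in magnitude. There are at most $s=\lfloor(\ln k)^4\rfloor$ such entries.

Suppose $\|z'\|\ge\rho$. For large $k$, (D.2) applies to $\rho z'/\|z'\|$. The variable $\varepsilon^T(z-z')$ is symmetric and independent of $\varepsilon^Tz'$, so

$$\Pr(\varepsilon^Tz>1)\ge\tfrac12k^{-(1+\gamma)/(1+2\gamma)}.$$

It follows that, for large $k$,

$$\Pr(z\in K)\le\exp\big(-\tfrac14k^{\gamma/(1+2\gamma)}\big)\le\rho^d.$$

These points contribute at most $\rho^d\omega_d$ to the expected volume of $K$.

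The points with $\|z'\|<\rho$ are covered by at most $d^s$ sets, each the product of $[-1,1]^s$ and a ball of radius $\rho$ in the other coordinates. The unit ball in $\mathbb R^j$ contains a double cone of volume $2\omega_{j-1}/j$, so $\omega_{d-s}\le d^s\omega_d$. The total volume of these sets is thus at most

$$(2d^2/\rho)^s\rho^d\omega_d=e^{o(d)}\rho^d\omega_d.$$

Hence $E\,\mathrm{vol}\,K\le(1+\gamma)^d\rho^d\omega_d$ for large $k$, and some $V$ meets this bound. $\square$

The two lemmas give a problem with

$$J^a\ge1,\qquad J^o\le\frac{(1+\gamma)^3(1+2\gamma)}{2\ln k}.$$

Taking $\gamma$ small proves part 3 of Theorem 3.3. $\square$
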